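\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Bsc{\mathcal{B}}
\def\Hsc{\mathcal{H}}
\def\Nsc{\mathcal{N}}
\def\Xsc{\mathcal{X}}
\def\HS{\mathrm{HS}}
\def\mhat{\widehat{m}}
\def\mtil{\widetilde{m}}
\def\mbar{\overline{m}}
\def\Sigmahat{\widehat{\Sigma}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Comparison of Many Regression Functions\\ under Arbitrary Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small a difference among $L$ regression functions can be detected when each is observed at $n$ points and the $L$ covariate distributions are unknown and unrestricted. For the unit ball of any nondegenerate reproducing kernel Hilbert space with a bounded kernel, the minimax threshold is given by an explicit formula, up to a factor $\log^2 n$ and uniformly in $L$ and the dimension. It is the sum of the classical rate and a new term caused by covariate shift. For two samples the new term does not change the rate, so no overlap condition is needed. For many samples it dominates. When $n$ is bounded, the smallest detectable mean squared difference has exact order $L^{-1/4}$ for every such kernel, even in a two-parameter linear model, where overlap would give $L^{-1/2}$. The formula also shows how many unlabeled covariates remove the loss. Finally, we determine the threshold when the common regression function is arbitrary and is fitted by a black-box learner. The error of the learner enters at first order. With samples of bounded size and $N$ observations in total, an error of order $N^{-1/4}$ is necessary and sufficient for the optimal rate.
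\end{abstract}
{\small\textit{Keywords:} Comparison of regression functions; Covariate shift; Data integration; Minimax testing; Ridge leverage scores.}

\section{Introduction}
Whether several populations share one regression function is an old question in statistics. Suppose that there are $L\ge2$ independent samples, which we call sites. Site $l$ provides $n$ independent copies of $(Y^{(l)},X^{(l)})$, where $Y^{(l)}\in\R$ and $X^{(l)}\in\Xsc\subseteq\R^p$. It may also provide $u-n\ge0$ further independent copies of $X^{(l)}$ without responses; the usual setting is $u=n$. Let $P_l$ be the distribution of $X^{(l)}$, let $m^{(l)}(x)=\E(Y^{(l)}\mid X^{(l)}=x)$, and put $N=Ln$. We test
\begin{equation}\label{eq:null}
H_0:m^{(1)}=\cdots=m^{(L)}\quad\text{versus}\quad H_a:D\ge\delta,\qquad
D=\inf_g\frac1L\sum_{l=1}^L\int\{m^{(l)}-g\}^2\,dP_l,
\end{equation}
where the infimum is over all measurable $g$. Thus $D$ is the mean squared error incurred by imposing one regression function on all sites. The $P_l$ are assumed to be mutually absolutely continuous, so that $D=0$ exactly when $H_0$ holds. Nothing else is assumed about them.

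This problem precedes any decision to pool data. In a network of hospitals, for instance, the sites are numerous and each serves its own mix of patients. A subgroup that is common at one site may be almost absent at another, and most sites are too small for their own regression function or covariate distribution to be estimated. One would like to know how far the number of sites can make up for their size.

For a fixed number of samples, smoothing-based tests go back to \citet{hall1990}; see also \citet{munk1998,lavergne2001,pardo2007}. \citet{gao2022} obtain detection limits for two high-dimensional linear models with a common Gaussian design. Our starting point is the work of \citet{yan2025}, who compare two regression functions under mutual absolute continuity alone. Their statistic multiplies pairs of machine-learning residuals by a bounded kernel and requires regression errors of order $o(n^{-1/4})$. They do not study optimality, and they pose the case $L\to\infty$ as an open direction. For two samples, \citet{sun2026} add an estimated propensity score and attain the minimax rate for a kernel discrepancy in a fixed Gaussian model. \citet{zhao2016} and \citet{lu2016} test for heterogeneity among a growing number of subpopulations, with restrictions on how fast that number grows. In distribution testing, \citet{levi2013} and \citet{diakonikolas2016} compare many unconditional distributions on a finite set. We know of no minimax rate for (\ref{eq:null}) with $L\to\infty$ and unrestricted covariate distributions.

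We find this rate for regression functions in the unit ball of a reproducing kernel Hilbert space (RKHS). The main conclusions are as follows.
\begin{itemize}
\item One formula, (\ref{eq:psi}) below, gives the threshold up to a factor $\log^2u$. It applies to every nondegenerate bounded kernel, with no restriction on the growth of $L$ or $p$.

\item For a bounded number of sites, arbitrary covariate shift costs at most this logarithmic factor. For many sites it costs a power of $L$. In a Sobolev class of smoothness $s$, with $u=n$, the transition occurs at $L\asymp n^{\min(t,4/t)}$, where $t=4s/p-1$.

\item The loss disappears when density ratios are bounded, when the $P_l$ are known, or when each site has enough unlabeled covariates.

\item If a black-box learner fits the common regression function with root mean squared error $r$, the threshold increases by $r^2+r/\sqrt u$. Both terms are unavoidable, the second up to a logarithm.
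\end{itemize}
The optimal test builds a separate kernel at each site, by dividing the covariate space according to how well that site's own covariates cover it.

\textit{Notation.} We write $\|f\|_P^2=\int f^2dP$. The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, and $\preceq$ is the semidefinite order. A scalar added to an operator stands for that multiple of the identity. An error level $\alpha\in(0,1/4]$ is fixed throughout. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and on $c_0$ in Assumption \ref{assu1}. We write $a\asymp b$ if $ca\le b\le Ca$.

\section{Preliminaries}
This section introduces the sequence that determines the rate and relates it to the quantities used by the test.

Let $k$ be a continuous positive semidefinite kernel on the Borel set $\Xsc$. Let $\Hsc$ be its RKHS, $\Bsc$ the unit ball of $\Hsc$, and $k_x=k(\cdot,x)$. Define
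\[
w_J=\sup_{x_1,\ldots,x_J\in\Xsc}\lambda_{\min}\big[\{k(x_i,x_j)\}_{i,j\le J}\big]\qquad(J\ge1).
\]
This sequence is nonincreasing. If a Gram matrix has smallest eigenvalue at least $w>0$, then any values $y_1,\ldots,y_J$ at the corresponding points are interpolated by some $f\in\Hsc$ with $\|f\|^2\le\sum_jy_j^2/w$.

\begin{assumption}\label{assu1}
We have $w_1=\sup_xk(x,x)\le1$ and $w_2\ge c_0>0$.
\end{assumption}
The second condition is what we mean by nondegenerate. It excludes spaces that are nearly one-dimensional.

For a distribution $P$, let $\Sigma_P=\int k_x\otimes k_x\,dP(x)$, so that $\langle f,\Sigma_Pf\rangle=\|f\|_P^2$. The worst-case effective dimension is
\[
\Nsc(\lambda)=\sup_P\tr\{\Sigma_P(\Sigma_P+\lambda)^{-1}\}.
\]
Note that $\lambda\Nsc(\lambda)$ is nondecreasing in $\lambda$.

\begin{lemma}\label{lem:lev}
\begin{enumerate}[(a)]
\item If $w_J<J\lambda$, then $\Nsc(\lambda)\le4J$.
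\item Let $X,X_1,\ldots,X_q$ be independent and identically distributed. For $\tau>0$, put $G=\sum_{i\le q}k_{X_i}\otimes k_{X_i}$ and $h=\langle k_X,(G+\tau)^{-1}k_X\rangle$. Then $q\,\E\min(h,1)\le4\Nsc(\tau/q)$. If $\tau>8w_J$, then $q\Pr(h>1)\le8J$.
\end{enumerate}
\end{lemma}
The quantity $h$ is a ridge leverage score \citep{alaoui2015}. The exchangeability argument behind the first bound in (b) is that of \citet{cohen2015}. The second bound can be much smaller than the first, because $8J$ does not grow with $q$. All proofs are in the appendix.

\section{Test statistic and minimax rate}\label{sec:test}
\begin{assumption}\label{assu2}
For every $l$, $m^{(l)}\in\Bsc$ and $\var(Y^{(l)}\mid X^{(l)})\le1$.
\end{assumption}
The error distribution may vary with both the site and the covariate. Let $\delta^*$ be the infimum of those $\delta$ for which some test of (\ref{eq:null}) has both error probabilities at most $\alpha$, uniformly over this model. With $v_J=\sqrt J/(n\sqrt L)$, define
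\begin{equation}\label{eq:psi}
\psi=\psi_0+\psi_1,\qquad
\psi_0=\max_{J\ge1}\min\Big\{\frac{w_J}{J},\,v_J\Big\},\qquad
\psi_1=\max_{1\le J\le u}\min\Big\{\frac{w_J}{u},\,\Big(\frac{v_Jw_J}{u}\Big)^{1/2}\Big\}.
\end{equation}
The term $\psi_0$ has the form familiar from signal detection \citep{ingster2003}. The term $\psi_1$ is new.

We now construct the test, for $n\ge8$. Let $b=\lfloor n/8\rfloor$ and $q=\lfloor u/8\rfloor$. At each site, take six disjoint folds of $b$ labeled observations, and two disjoint pilot sets of $q$ covariates from the remaining observations. Pooled over the sites, each fold contains $M=Lb$ observations. For a large constant $C_1$, set
\[
\delta_0=C_1\psi,\qquad\lambda=\min(\delta_0,u\delta_0^2).
\]
\begin{enumerate}[(i)]
\item Fit $\mtil$ by least squares over $\Bsc$ on pooled fold 1. Let $\Sigmahat$ be the average of $k_X\otimes k_X$ over pooled fold 2. Define
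\[
\mhat'=\mtil+(\Sigmahat+\lambda)^{-1}\frac1M\sum_{\text{pooled fold }3}\{Y-\mtil(X)\}k_X,
\]
and define $\mhat''$ in the same way from pooled fold 4.

\item Let $j_*$ be the first $j\ge0$ such that $2^j\ge u$ or $9w_{2^j}\le q\delta_0$. Put $\tau_j=\max(9w_{2^j},q\delta_0)$ for $0\le j\le j_*$. At site $l$, let $G_1$ and $G_2$ be the sums of $k_X\otimes k_X$ over the two pilot sets, and let
\[
A_j=\{x:\langle k_x,(G_1+\tau_j)^{-1}k_x\rangle\le1\}.
\]
Then $\Xsc=A_0\supseteq\cdots\supseteq A_{j_*}$. The strata of site $l$ are $B_j=A_j\setminus A_{j+1}$ for $j<j_*$, and $B_{j_*}=A_{j_*}$.

\item Define the kernel of site $l$ by
\[
k_l(x,x')=\frac{\tau_j}{\delta_0}\langle k_x,(G_1+G_2+\tau_j)^{-1}k_{x'}\rangle\quad\text{if }x,x'\in B_j,
\]
and by $k_l(x,x')=0$ if $x$ and $x'$ lie in different strata.

\item Compute $W=\langle\mhat',\mhat''\rangle$ and
\[
T=\frac1{Lb^2}\sum_{l=1}^L\ \sum_{i\in\text{fold }5}\ \sum_{i'\in\text{fold }6}
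\{Y_i^{(l)}-\mhat'(X_i^{(l)})\}\{Y_{i'}^{(l)}-\mhat''(X_{i'}^{(l)})\}\,k_l(X_i^{(l)},X_{i'}^{(l)}).
\]
Reject $H_0$ if $T>C_2\delta_0\log u$ or $W>C_3$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{assu1} and \ref{assu2}, there are constants $C_1,C_2,C_3,C$ such that, for all $L\ge2$ and $u\ge n\ge8$, the test has size at most $\alpha$ and has power at least $1-\alpha$ whenever $D\ge C\psi\log^2u$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{assu1} and \ref{assu2}, we have $\delta^*\ge c\psi$ for all $L\ge2$ and $u\ge n\ge2$, even if the responses are known to be binary. Hence, for $n\ge8$,
\[
c\psi\le\delta^*\le C\psi\log^2u.
\]
\end{theorem}

\begin{remark}
With one stratum, $k_l$ is a spectrally regularized kernel, as in \citet{bala2021} and \citet{hagrass2024}. The additional strata handle regions that a site rarely visits. A large deviation in such a region contributes to $D$ but produces few pairs of observations, so these pairs receive extra weight. The use of two independent fits in step (i) follows the idea of double cross-fitting \citep{newey2018}. These fits are undersmoothed, and under $H_a$ they could conceal heterogeneity behind a rough common function. The statistic $W$ detects that case.
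\end{remark}

The next result shows that $\psi_1$ is the price of unrestricted and unknown covariate distributions.

\begin{theorem}\label{thm:overlap}
Let Assumptions \ref{assu1} and \ref{assu2} hold, with $n\ge8$. Suppose either that $P_1,\ldots,P_L$ are known, or that $P_l\le\kappa P_{l'}$ for all $l,l'$. Then the minimax threshold is of order $\psi_0$, with constants depending also on $\kappa$ in the second case.
\end{theorem}

Since $w_J\le1$ and $uv_J\ge L^{-1/2}$, we always have
\begin{equation}\label{eq:compare}
\psi_1\le L^{1/4}\psi_0.
\end{equation}
For two samples, therefore, the rate without any overlap condition is the rate under identical covariate distributions, up to the logarithm. With $u=n$ it is at most $Cn^{-2/3}\log^2n$, whatever the kernel. By comparison, when $P_1=P_2$, the consistency conditions in Theorem 4 of \citet{yan2025} require $\sqrt n\,D\to\infty$.

\begin{remark}
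The mechanism behind $\psi_1$ is simple when $u=n$. Suppose that a subgroup has expected size $\mu<1$ at half of the sites, where its mean response deviates by a constant of random sign. Then $D\asymp\mu/n$. One binary response cannot reveal the deviation, so the evidence comes from the roughly $L\mu^2$ sites that observe the subgroup twice. Suppose that at the other sites the subgroup has expected size one and no deviation. Their pairs cannot be told from the informative ones, and they add noise of order $\sqrt L$. Detection then needs $\mu$ of order $L^{-1/4}$, whereas $L^{-1/2}$ would suffice if the two kinds of site could be identified. The device of hiding light atoms among heavy ones comes from closeness testing for discrete distributions \citep{batu2013,chan2014,diakonikolas2016}.
\end{remark}

For sites of bounded size, a much simpler test is optimal. Evaluate the paired statistic of \citet{yan2025} on one pair per site, and minimize over the common function:
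\[
T_0=\inf_{g\in\Bsc}\frac1L\sum_{l=1}^L\{Y_1^{(l)}-g(X_1^{(l)})\}\{Y_2^{(l)}-g(X_2^{(l)})\}\,k(X_1^{(l)},X_2^{(l)}).
\]

\begin{theorem}\label{thm:pairs}
Let Assumptions \ref{assu1} and \ref{assu2} hold, with $n\ge2$. The test that rejects when $T_0>6/(\alpha\sqrt L)$ has size at most $\alpha$, and has power at least $1-\alpha$ whenever $D\ge7\alpha^{-1/2}L^{-1/4}$. Consequently $\delta^*\asymp L^{-1/4}$, with constants depending also on $u$.
\end{theorem}

\section{Test statistic with an arbitrary learner}\label{sec:ml}
We now let the common regression function be arbitrary and use the RKHS only for the deviations from it. Let $\mtil$ be any function fitted on separate data. As in the structure-agnostic framework of \citet{balakrishnan2023}, we treat $\mtil$ as fixed and assume only a bound $r\in[0,1]$ on its error. The following replaces Assumption \ref{assu2}.

\begin{assumption}\label{assu3}
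For every $l$, $\E[\{Y^{(l)}-\mtil(X^{(l)})\}^2\mid X^{(l)}]\le5$. Moreover,
\[
\frac1L\sum_{l=1}^L\|m^{(l)}-\mtil-f_l\|_{P_l}^2\le r^2,
\]
where $f_1=\cdots=f_L=0$ under $H_0$, and $f_1,\ldots,f_L$ are some elements of $\Bsc$ under $H_a$.
\end{assumption}
Under $H_0$ this bounds the error on the pooled population, so the learner is never asked to extrapolate. Let $\delta_r^*$ be the minimax threshold in this model. Let $T_a$ be the statistic $T$ computed with
\[
\mhat'=\mhat''=\mtil,\qquad\delta_0=C_1(\psi+r^2+r/\sqrt u),
\]
and reject $H_0$ if $T_a>C_2\delta_0\log u$.

\begin{theorem}\label{thm:ml}
Let Assumptions \ref{assu1} and \ref{assu3} hold, with $n\ge8$, and suppose that $\Xsc$ has no isolated points. With $K=\min(u,\lceil\log_2L\rceil)$,
\[
c\Big(\psi+r^2+\frac{r}{K\sqrt u}\Big)\le\delta_r^*\le C\Big(\psi+r^2+\frac r{\sqrt u}\Big)\log^2u,
\]
and the test based on $T_a$ attains the upper bound. In either setting of Theorem \ref{thm:overlap}, the threshold is at most $C(\psi_0+r^2)$.
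\end{theorem}

\begin{remark}
For bounded $u$, Theorem \ref{thm:ml} gives $\delta_r^*\asymp N^{-1/4}+r$. The threshold for the \emph{squared} difference is thus linear in the error of the learner, whereas bounded density ratios make the dependence at most quadratic. A learner does as well as knowledge of the common regression function if and only if $r=O(N^{-1/4})$. The exponent $1/4$, which \citet{yan2025} assume in order to control a remainder, is therefore a limit for all tests when the sites are small.
\end{remark}

\section{Examples}
In this section the rates are those of $\psi$, and hence those of $\delta^*$ up to the factor $\log^2u$.

\begin{example}[Sobolev classes]
Let $\Hsc=H^s([0,1]^p)$ with $s>p/2$, normalized so that $w_1=1$, and allow constants to depend on $s$ and $p$. Then $w_J\asymp J^{1-2s/p}$. For the lower bound, interpolate on a grid with disjoint bumps. For the upper bound, let $d$ be the dimension of the polynomials of degree less than $s$. Among any $J>d$ points, some $d+1$ lie in a cube of side $CJ^{-1/p}$. A unit vector $(a_i)$ on these points that annihilates the polynomials satisfies $|\sum_ia_if(x_i)|^2\le CJ^{1-2s/p}\|f\|^2$ by the Bramble--Hilbert lemma.

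For $u=n$, the second entry in $\psi_1$ is of order $n^{-1}L^{-1/4}J^{3/4-s/p}$. It increases with $J$ exactly when $s<3p/4$. Maximizing over $J$ gives
\[
\psi\asymp(Ln^2)^{-2s/(4s+p)}+
\begin{cases}
(Ln^{1+4s/p})^{-1/4},&p/2<s\le3p/4,\\
(Ln^4)^{-1/4},&s\ge3p/4.
\end{cases}
\]
The two terms balance at $L=n^{\min(t,4/t)}$, where $t=4s/p-1$. This value never exceeds $n^2$. Beyond it, the exponent of $L$ does not depend on the smoothness.
\end{example}

\begin{example}[Linear models]
Let $k(x,x')=x^\top x'$ on the unit ball of $\R^p$, with $p\ge2$. Then $w_J=1$ for $J\le p$ and $w_J=0$ otherwise. For $u=n$, uniformly in $p$,
\[
\psi\asymp\min\Big\{\frac{\sqrt p}{n\sqrt L},\,(Ln^2)^{-1/3}\Big\}+\frac1n\Big\{\frac{\min(p,n,L)}{L}\Big\}^{1/4}.
\]
For fixed $p$, covariate shift changes the rate from $n^{-1}L^{-1/2}$ to $n^{-1}L^{-1/4}$, and so squares the number of sites required. With unlabeled covariates, $\psi\asymp\psi_0$ if and only if $u$ is at least of order $n\sqrt L$.
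\end{example}

\begin{example}[Gaussian and Laplace kernels]
On $\Xsc=\R^p$, distant points give $w_J=1$ for all $J$. For every dimension and bandwidth,
\[
\psi\asymp(Ln^2)^{-1/3}+(Ln^2u)^{-1/4}.
\]
When $u=n$, covariate shift changes the rate once the number of sites exceeds their size. The loss disappears when $u$ reaches $(Ln^2)^{1/3}$.
\end{example}

\section{Discussion}
Several questions remain. First, our bounds differ by logarithmic factors when the sites are large, and the critical values come from moment inequalities. An asymptotically exact calibration, and adaptation to the kernel and the radius of the ball, would matter in applications. Second, we have taken the sites to be of equal size. Third, the deviations in Theorem \ref{thm:ml} belong to a Hilbert ball. For deviations generated by trees or neural networks, the trade-off between $L$ and $n$ is open.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
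\setcounter{equation}{0}
\section{Technical details}

We use three standard facts.

\medskip\noindent\textbf{Fact A} (restricted invertibility; \citealp{spielman2012}, with $\epsilon=1/2$). Let $z_1,\ldots,z_m$ be vectors, not all zero, and let $S=m^{-1}\sum_iz_i\otimes z_i$. Then some $\lfloor\tr S/(4\|S\|)\rfloor$ of them have a Gram matrix with smallest eigenvalue at least $\tr S/4$.

\medskip\noindent\textbf{Fact B.} Let $z_i$ be finitely many independent vectors in a separable Hilbert space, with $\|z_i\|\le1$. Put $Z=\sum_iz_i\otimes z_i$ and $\overline Z=\E Z$. For $t\ge1$,
\[
\Pr\big\{\tfrac12(\overline Z+t)\preceq Z+t\preceq\tfrac32(\overline Z+t)\big\}\ge1-C\big[1+\tr\{\overline Z(\overline Z+t)^{-1}\}\big]e^{-ct}.
\]
This is the Bernstein inequality with intrinsic dimension \citep[Theorem 7.7.1]{tropp2015}, applied after conjugation by $(\overline Z+t)^{-1/2}$. The centered summands then have norm at most $1/t$, and their total variance is dominated by $t^{-1}\{\overline Z(\overline Z+t)^{-1}+\Pi\}$ for any rank-one projection $\Pi$. The infinite-dimensional case follows by taking limits of finite-dimensional compressions.

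\medskip
Below, ``with high probability'' means with probability, or conditional probability, at least $1-\alpha/20$. Fewer than twenty such events are used under either hypothesis.

\medskip\noindent\textbf{Fact C.} If $V',V''$ are independent and identically distributed with mean $\mu$ and covariance operator $\Gamma$, then $\langle V',V''\rangle$ has mean $\|\mu\|^2$ and variance $\|\Gamma\|_{\HS}^2+2\langle\mu,\Gamma\mu\rangle$. By Chebyshev's inequality, with high probability,
\[
\tfrac12\|\mu\|^2-C\|\Gamma\|_{\HS}\le\langle V',V''\rangle\le2\|\mu\|^2+C\|\Gamma\|_{\HS}.
\]

\begin{proof}[Proof of Lemma \ref{lem:lev}]
(a) Empirical covariance operators converge in trace norm, so it suffices to consider the empirical distribution $P$ of points $x_1,\ldots,x_m$. Suppose that $\tr\{\Sigma_P(\Sigma_P+\lambda)^{-1}\}>4J$. For $z_i=\lambda^{1/2}(\Sigma_P+\lambda)^{-1/2}k_{x_i}$, the operator $S$ of Fact A has $\|S\|\le\lambda$ and $\tr S>4J\lambda$. Hence $J$ of the $z_i$ have Gram matrix at least $J\lambda$. They are images of the $k_{x_i}$ under a contraction, so $w_J\ge J\lambda$, a contradiction.

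(b) Put $G^+=G+k_X\otimes k_X$, and call $\langle k_x,(G^++\tau)^{-1}k_x\rangle$ the leverage of $x$. The leverage of $X$ is $h/(1+h)$. The leverages of the $q+1$ points are exchangeable and sum to $\tr\{G^+(G^++\tau)^{-1}\}$. Therefore
\[
q\,\E\min(h,1)\le2q\,\E\frac h{1+h}\le2\Nsc\Big(\frac\tau{q+1}\Big)\le4\Nsc(\tau/q).
\]
Now suppose that $8J$ of the points have leverage above $1/2$. Deleting the other points from $G^+$ only increases these leverages, so $\Nsc\{\tau/(8J)\}>4J$. By (a), this is impossible when $\tau>8w_J$. Exchangeability then gives $\Pr(h>1)\le8J/(q+1)$.
\end{proof}

We next record some consequences of the choice of $\delta_0$. Take $C_1\ge144/c_0$. Since $\psi_0\ge c_0v_1$, any $\delta_0\ge C_1\psi_0$ satisfies $Ln^2\delta_0^2\ge1$. For $J=\lceil Ln^2\delta_0^2\rceil$ we have $v_J\ge\delta_0>\psi_0$, and hence $w_J/J\le\psi_0<\delta_0$. Lemma \ref{lem:lev}(a) gives
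\begin{equation}\label{eq:Ndelta}
\Nsc(\delta_0)\le8Ln^2\delta_0^2.
\end{equation}
If $\delta_0\ge C_1\psi$, the term $J=1$ in $\psi_1$ gives $u\delta_0\ge L^{-1/4}$, so that $\delta_0/\lambda\le L^{1/4}$. Together with $\Nsc(\lambda)\le(\delta_0/\lambda)\Nsc(\delta_0)$, this yields
\begin{equation}\label{eq:Nlambda}
\Nsc(\lambda)\le8N^2\lambda^2,\qquad N\lambda\ge C_1c_0.
\end{equation}
These two inequalities also hold when $\lambda=\delta_0\ge C_1\psi_0$.

Write $k_l(x,x')=\langle\phi_l(x),\phi_l(x')\rangle$, where $\phi_l(x)\in\Hsc^{j_*+1}$ has $j$th component
\[
(\tau_j/\delta_0)^{1/2}(G_1+G_2+\tau_j)^{-1/2}k_x\,1_{B_j}(x).
\]
Let $S_l=\int\phi_l\otimes\phi_l\,dP_l$ and $\Lambda=\log u$.

\begin{lemma}\label{lem:features}
Let $\delta_0\ge C_1\psi$ and $\lambda=\min(\delta_0,u\delta_0^2)$. With expectations taken over the pilot sets, the following hold at every site.
\begin{enumerate}[(a)]
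\item Each $f\in\Hsc$ equals $\langle\theta,\phi_l(\cdot)\rangle$ for some $\theta$ with $\E\|\theta\|^2\le C\Lambda(\|f\|_{P_l}^2+\delta_0\|f\|^2)$.
\item $\E\|S_l\|^2\le C(\Lambda\delta_0/\lambda)^2$.
\item $\E\|S_l\|_{\HS}^2\le C\Lambda^2Ln^2\delta_0^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $C\Lambda$ strata. Put $\omega_j=\tau_j/(q\delta_0)$. Since $q\ge u/16$ and $w_J\le1$, we have $1\le\omega_j\le144\delta_0/\lambda$.

(a) Take $\theta_j=(q\omega_j)^{-1/2}(G_1+G_2+\tau_j)^{1/2}f$. Then
\[
\E\|\theta_j\|^2=2\|f\|_{P_l}^2/\omega_j+\delta_0\|f\|^2,
\]
and we sum over $j$.

(b) The operator $S_l$ is block diagonal, with one block $S_{lj}$ for each stratum. Condition on the first pilot set, and put $z(x)=(G_1+\tau_j)^{-1/2}k_x1_{B_j}(x)$. Then $\|z(x)\|\le1$ because $B_j\subseteq A_j$. Let $Z_j$ be the sum of $z(X)\otimes z(X)$ over the second pilot set, and let $\overline Z_j$ be its conditional mean. We have $\tr\overline Z_j\le qP_l(B_j)$. With $R_j=(G_1+G_2+\tau_j)^{-1/2}(G_1+\tau_j)^{1/2}$,
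\[
S_{lj}=\omega_jR_j\overline Z_jR_j^*,\qquad R_j(Z_j+1)R_j^*\preceq I.
\]
By Fact B, $\overline Z_j\preceq2t(Z_j+1)$ except with conditional probability $Cue^{-ct}$, for each $t\ge1$. When this inequality holds, $\|S_{lj}\|\le2t\omega_j$. A union bound and integration over $t$ show that $\max_j\|S_{lj}\|/\omega_j$ has conditional second moment at most $C\Lambda^2$. This proves (b).

(c) We have $\|S_{lj}\|_{\HS}^2\le\|S_{lj}\|\tr S_{lj}$ and $\tr S_{lj}\le\omega_j\tr\overline Z_j$. The conditional bound in (b) therefore gives
\[
\E\|S_l\|_{\HS}^2\le C\Lambda\sum_j\omega_j^2\,\E\tr\overline Z_j.
\]
It suffices to bound each summand by $CLn^2\delta_0^2$.

If $\tau_j=q\delta_0$, then $\omega_j=1$, and $\E\tr\overline Z_j\le4\Nsc(\delta_0)$ by Lemma \ref{lem:lev}(b). The bound follows from (\ref{eq:Ndelta}).

Otherwise $\tau_j=9w_{2^j}>q\delta_0$. Put $J=\min(2^j,u)$. If $j<j_*$, then $B_j\subseteq A_{j+1}^c$ and $\tau_{j+1}>8w_{2^{j+1}}$, so Lemma \ref{lem:lev}(b) gives $\E\tr\overline Z_j\le16J$. If $j=j_*$, then $J=u$ and the same bound is immediate. Moreover $w_J/u>\delta_0/144\ge\psi_1$, so the definition of $\psi_1$ forces $v_Jw_J/u\le\psi_1^2\le\delta_0^2$. Hence
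\[
\omega_j^2\,\E\tr\overline Z_j\le\frac{CJw_J^2}{u^2\delta_0^2}=\frac{CLn^2}{\delta_0^2}\Big(\frac{v_Jw_J}u\Big)^2\le CLn^2\delta_0^2.\qedhere
\]
\end{proof}

Let $\overline P=L^{-1}\sum_lP_l$, $\Sigma=\Sigma_{\overline P}$ and $\Sigma_\lambda=\Sigma+\lambda$. Given folds 1 and 2, the fits $\mhat'$ and $\mhat''$ are independent and identically distributed. Denote their conditional mean by $\mbar$ and their conditional covariance operator by $\Omega$.

\begin{lemma}\label{lem:fit}
Suppose that (\ref{eq:Nlambda}) holds with $C_1$ sufficiently large. With high probability,
\[
\|\Sigma_\lambda^{1/2}\Omega\Sigma_\lambda^{1/2}\|_{\HS}\le C\lambda.
\]
Under $H_0$, with common regression function $m$, we also have $\|\mbar-m\|_{\overline P}^2+\lambda\|\mbar-m\|^2\le C\lambda$ with high probability.
\end{lemma}

\begin{proof}
Let $\Sigmahat_1$ be the analogue of $\Sigmahat$ for pooled fold 1. Apply Fact B with $t=M\lambda$. Since $M\ge N/16$, the failure probability is at most $C(1+t^2)e^{-ct}$ by (\ref{eq:Nlambda}), and this is small for large $C_1$. We may thus assume that $\Sigmahat+\lambda$ and $\Sigmahat_1+\lambda$ both dominate $\Sigma_\lambda/2$.

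Functions in $\Bsc$ are bounded by one, so $\E[\{Y-\mtil(X)\}^2\mid X,\mtil]\le5$ on fold 3. Hence $\Omega\preceq5M^{-1}(\Sigmahat+\lambda)^{-1}\Sigma(\Sigmahat+\lambda)^{-1}$, and
\[
\|\Sigma_\lambda^{1/2}\Omega\Sigma_\lambda^{1/2}\|_{\HS}\le\frac{20}M\|\Sigma\Sigma_\lambda^{-1}\|_{\HS}\le\frac{20\,\Nsc(\lambda)^{1/2}}M\le C\lambda.
\]

Under $H_0$, put $e=\mtil-m$, so that $\|e\|\le2$. Let $\xi$ be the average of $\{Y-m(X)\}k_X$ over pooled fold 1. The least squares inequality $\langle e,\Sigmahat_1e\rangle\le2\langle\xi,e\rangle$ implies
\[
\langle e,(\Sigmahat_1+\lambda)e\rangle\le4\|(\Sigmahat_1+\lambda)^{-1/2}\xi\|^2+8\lambda.
\]
Given the covariates, the squared norm on the right has mean at most $\Nsc(\lambda)/M$. So $\|e\|_{\overline P}^2\le CN\lambda^2$ with high probability.

The definition of $\mhat'$ gives $\mbar-m=(\Sigmahat+\lambda)^{-1}\{(\Sigmahat-\Sigma)e+\lambda e\}$. Therefore
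\[
\|\Sigma_\lambda^{1/2}(\mbar-m)\|^2\le\frac2\lambda\,\|(\Sigmahat-\Sigma)e+\lambda e\|^2.
\]
Given fold 1, the last squared norm has mean at most $\|e\|_{\overline P}^2/M+4\lambda^2\le C\lambda^2$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on folds 1 and 2, and suppose that the conclusions of Lemma \ref{lem:fit} hold. Then $\|\Omega\|_{\HS}\le C$. Under $H_0$ we also have $\|\mbar\|\le C$, so Fact C gives $W\le C_3$ with high probability, for a suitable $C_3$. By the same fact, there is a constant $C_4$ such that $W>C_3$ with high probability whenever $\|\mbar\|>C_4$. It remains to study $T$ when $\|\mbar\|$ is bounded by a constant.

Write $T=\langle V',V''\rangle$, where $V'$ has $l$th component
\[
\frac1{b\sqrt L}\sum_{i\in\text{fold }5}\{Y_i^{(l)}-\mhat'(X_i^{(l)})\}\phi_l(X_i^{(l)}),
\]
and $V''$ is formed from $\mhat''$ and fold 6. Given the pilot sets as well, $V'$ and $V''$ are independent and identically distributed. Their mean $\mu$ has components $L^{-1/2}\int(m^{(l)}-\mbar)\phi_l\,dP_l$. Decompose their covariance as $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the mean of the conditional covariance given $\mhat'$, and $\Gamma_2$ is the covariance of the conditional mean.

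On fold 5, the second moment of $Y^{(l)}-\mhat'(x)$ given $X^{(l)}=x$ is at most $1+(1+\|\mbar\|)^2+\|\Omega\|\le C$. Thus $\Gamma_1$ is block diagonal, with blocks dominated by $CS_l/(Lb)$. Lemma \ref{lem:features}(c) gives
\[
\E\|\Gamma_1\|_{\HS}^2\le\frac C{L^2b^2}\sum_l\E\|S_l\|_{\HS}^2\le C\Lambda^2\delta_0^2.
\]
For $\Gamma_2$, we use the Cauchy--Schwarz bound
\begin{equation}\label{eq:cs}
\Big\|\int g\phi_l\,dP_l\Big\|^2\le\|S_l\|\,\|g\|_{P_l}^2.
\end{equation}
We have $\Gamma_2=F\Omega F^*$, where $Fg=(L^{-1/2}\int g\phi_l\,dP_l)_l$, and (\ref{eq:cs}) gives $F^*F\preceq L^{-1}\sum_l\|S_l\|\Sigma_{P_l}$. The Hilbert--Schmidt norm is monotone on positive operators, so
\[
\|\Gamma_2\|_{\HS}^2=\|\Omega^{1/2}F^*F\Omega^{1/2}\|_{\HS}^2\le\frac1{L^2}\sum_{l,l'}\|S_l\|\,\|S_{l'}\|\tr(\Omega\Sigma_{P_l}\Omega\Sigma_{P_{l'}}).
\]
These traces are nonnegative and do not depend on the pilot sets. Lemmas \ref{lem:features}(b) and \ref{lem:fit} give
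\[
\E\|\Gamma_2\|_{\HS}^2\le C(\Lambda\delta_0/\lambda)^2\tr(\Omega\Sigma\Omega\Sigma)\le C\Lambda^2\delta_0^2.
\]
By Markov's inequality and Fact C, with high probability,
\begin{equation}\label{eq:T}
\tfrac12\|\mu\|^2-C\Lambda\delta_0\le T\le2\|\mu\|^2+C\Lambda\delta_0.
\end{equation}

Under $H_0$, (\ref{eq:cs}) and the same two lemmas yield
\[
\E\|\mu\|^2\le C(\Lambda\delta_0/\lambda)\|m-\mbar\|_{\overline P}^2\le C\Lambda\delta_0.
\]
Hence $T\le C_2\Lambda\delta_0$ with high probability, for a suitable $C_2$.

Under $H_a$, put $f_l=m^{(l)}-\mbar$ and $\overline D=L^{-1}\sum_l\|f_l\|_{P_l}^2$. Then $\|f_l\|\le C$ and $\overline D\ge D\ge\delta_0$. Let $\theta_l$ represent $f_l$ as in Lemma \ref{lem:features}(a), and put $\theta=(L^{-1/2}\theta_l)_l$. We have $\langle\theta,\mu\rangle=\overline D$, while $\|\theta\|^2\le C\Lambda\overline D$ with high probability. Consequently
\[
\|\mu\|^2\ge\overline D^{\,2}/\|\theta\|^2\ge D/(C\Lambda).
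\]
By (\ref{eq:T}), the test rejects when $D$ exceeds a sufficiently large multiple of $\Lambda^2\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All responses take values in $\{-1,1\}$, and the null regression function is zero. For each term of $\psi$ we construct a prior on null distributions and a prior on alternatives. The two laws of the data will be within $1/4$ in total variation, and the second prior will give $D\ge\delta$ with probability at least $0.95$. The two error probabilities of any test then sum to more than $1/2$, so $\delta^*\ge\delta$. The sites are independent under each prior. Let $\mathcal L$ denote the likelihood ratio of one site, and let $\epsilon_j$ denote independent random signs, drawn afresh at each site.

\medskip\noindent\textit{The term $\psi_0$.} Fix $J$ with $w_J>0$, and choose $x_1,\ldots,x_J$ with Gram matrix at least $w_J/2$. Let every $P_l$ be uniform on these points, and put $a^2=c\min(w_J/J,v_J)$. Under the alternative, let $m^{(1)}=0$. For $l\ge2$, let $m^{(l)}\in\Bsc$ interpolate the values $a\epsilon_j$. Then
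\[
\E_0\mathcal L^2=\E\Big(1+\frac{a^2}J\sum_j\epsilon_j\Big)^n\le\exp\Big(\frac{n^2a^4}{2J}\Big).
\]
The product over sites is at most $\exp(c^2/2)$, which gives the total variation bound for small $c$.

Here $D$ is the average over $j$ of the variance of the $L$ numbers $m^{(l)}(x_j)$. It is always at least $a^2/(2L)$. For $L\ge80$, Markov's inequality applied to the squared means gives $D\ge a^2/4$ with probability at least $0.95$. Hence $\delta^*\ge c\psi_0$.

\medskip\noindent\textit{The term $\psi_1$.} By (\ref{eq:compare}), we may assume that $L$ exceeds any given constant. Since $w_2\ge c_0w_1$, it suffices to treat $2\le J\le u$ with $w_J>0$. Put $I=\lfloor J/2\rfloor$, and choose $x_0,\ldots,x_I$ with Gram matrix at least $w_J/2$. Set
\[
a^2=\frac{w_J}{2I},\qquad\mu=c\min\{1,(uv_J/w_J)^{1/2}\}.
\]
Under both priors, each site declares each of $x_1,\ldots,x_I$ rare or common, independently and with equal probability. A rare point has mass $\mu/u$, a common point has mass $1/u$, and $x_0$ carries the remaining mass, which is at least $1/2$. Under the alternative, the regression function $f\in\Bsc$ of the site equals $a\epsilon_j$ at each rare $x_j$ and zero at the other points.

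Let $\mathbf X$ denote the $u$ covariates of a site. Its law is the same under both priors. For $S\subseteq\{1,\ldots,n\}$, let $R_S$ be the event that the $X_i$ with $i\in S$ all fall on rare points, each point being hit an even number of times. Expanding $\mathcal L=\E[\prod_{i\le n}\{1+Y_if(X_i)\}\mid\mathbf X]$, with the $Y_i$ held fixed, gives
\begin{equation}\label{eq:parseval}
\E_0\mathcal L^2=\sum_Sa^{2|S|}\,\E\{\Pr(R_S\mid\mathbf X)^2\}.
\end{equation}
We claim that $\Pr(R_S\mid\mathbf X)\le(e\mu)^{|S|}$. If this probability is positive, the set $U$ of points hit by $S$ has $|U|\le|S|/2$. Changing all points of $U$ from rare to common is an injective map on type assignments and preserves their prior probability. It multiplies the likelihood of $\mathbf X$ by at least
\[
\mu^{-|S|}(1+2|U|/u)^{-u}\ge(e\mu)^{-|S|},
\]
where the second factor accounts for the reduced mass of $x_0$. This proves the claim.

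Averaging over the signs shows that $\Pr(R_S)=\E(\mu u^{-1}\sum_{j\text{ rare}}\epsilon_j)^{|S|}$. Applying the claim to one factor in (\ref{eq:parseval}), we obtain
\[
\E_0\mathcal L^2\le\E\Big(1+\frac{e\mu^2a^2}u\sum_{j\text{ rare}}\epsilon_j\Big)^n\le\exp\Big(\frac{e^2n^2\mu^4a^4I}{2u^2}\Big).
\]
The base of the power is positive for small $c$, because $a^2I\le1$. Since $I\ge J/3$, the product over sites is at most $\exp(3c^4)$.

Finally, every $x_j$ has mass at least $\mu/u$ at every site. Hence $D\ge(\mu/u)\sum_{j=1}^IV_j$, where $V_j$ is the variance of the $L$ numbers $m^{(l)}(x_j)$. These numbers are independent and bounded by $a$, with variance $a^2/2$, so $\E|V_j-a^2/2|\le Ca^2/\sqrt L$. For large $L$, with probability at least $0.95$,
\[
D\ge\frac{\mu Ia^2}{4u}=\frac c8\min\Big\{\frac{w_J}u,\Big(\frac{v_Jw_J}u\Big)^{1/2}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overlap}]
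The lower bound $c\psi_0$ was proved with one known covariate distribution common to all sites. For the upper bound, take $\lambda=\delta_0=C_1\psi_0$, so that (\ref{eq:Ndelta}) and (\ref{eq:Nlambda}) hold. The proof of Theorem \ref{thm:upper} uses only that the maps $\phi_l$ are independent of the six folds and satisfy the conclusions of Lemma \ref{lem:features}. It suffices to obtain those conclusions with a constant in place of $\Lambda$.

If the $P_l$ are known, take $\phi_l(x)=(\Sigma_{P_l}+\delta_0)^{-1/2}k_x$. Then $f$ has a representer with $\|\theta\|^2=\|f\|_{P_l}^2+\delta_0\|f\|^2$. Also $\|S_l\|\le1$ and $\tr S_l\le\Nsc(\delta_0)$.

If $P_l\le\kappa P_{l'}$, take $\phi_l(x)=(\check\Sigma+\delta_0)^{-1/2}k_x$, where $\check\Sigma$ is the average of $k_X\otimes k_X$ over the first pilot sets of all sites. By Fact B, $\check\Sigma+\delta_0$ lies between $\frac12(\Sigma+\delta_0)$ and $\frac32(\Sigma+\delta_0)$ with high probability. On this event,
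\[
\|\theta\|^2\le\tfrac32(\kappa\|f\|_{P_l}^2+\delta_0\|f\|^2),\qquad\|S_l\|\le2\kappa,\qquad\tr S_l\le2\kappa\Nsc(\delta_0).
\]
In both cases, conclusion (c) follows from $\|S_l\|_{\HS}^2\le\|S_l\|\tr S_l$ and (\ref{eq:Ndelta}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Let $\widehat Q(g)$ be the average in the definition of $T_0$. Its mean is
\[
Q(g)=\frac1L\sum_l\|\Sigma_{P_l}(m^{(l)}-g)\|^2.
\]
In $\R\oplus\Hsc$, we have $Y-g(X)=\langle(1,-g),(Y,k_X)\rangle$, with $\|(1,-g)\|^2\le2$ and $\E\|(Y,k_X)\|^2\le3$. Thus $\widehat Q(g)$ is the quadratic form, at $(1,-g)$, of an average of $L$ independent operators whose squared Hilbert--Schmidt norms have mean at most $9$. It follows that $\E\sup_{g\in\Bsc}|\widehat Q(g)-Q(g)|\le6/\sqrt L$.

Under $H_0$, $\inf_gQ(g)=0$. Under $H_a$, use $\|\Sigma_Pf\|\ge\|f\|_P^2/2$ for $\|f\|\le2$, followed by Jensen's inequality, to obtain $\inf_gQ(g)\ge D^2/4$. Markov's inequality gives the size and power statements. For the last assertion, apply Theorem \ref{thm:lower} and note that $\psi_1\ge c_0L^{-1/4}/u$.
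\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ml}]
Subtracting $\mtil(X)$ from each response, we may assume that $\mtil=0$.

\medskip\noindent\textit{Upper bound.} The choice of $\delta_0$ gives $\lambda=\min(\delta_0,u\delta_0^2)\ge r^2$. Follow the proof of Theorem \ref{thm:upper} with $\mbar=0$ and $\Omega=0$. Assumption \ref{assu3} supplies the moment bound needed for $\Gamma_1$, so (\ref{eq:T}) holds. Under $H_0$, (\ref{eq:cs}) gives $\E\|\mu\|^2\le C\Lambda\delta_0r^2/\lambda\le C\Lambda\delta_0$.

Under $H_a$, use the functions $f_l$ of Assumption \ref{assu3} to define $\overline D$ and $\theta$. If $D\ge16\delta_0$, then $\overline D^{1/2}\ge D^{1/2}-r\ge\frac34D^{1/2}\ge3r$. Hence
\[
\langle\theta,\mu\rangle=\frac1L\sum_l\int f_l\,m^{(l)}\,dP_l\ge\overline D-r\overline D^{1/2}\ge\tfrac23\overline D.
\]
As before, $\|\mu\|^2\ge D/(C\Lambda)$ with high probability. In the settings of Theorem \ref{thm:overlap}, use the maps $\phi_l$ from its proof, with $\lambda=\delta_0=C_1(\psi_0+r^2)$.

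\medskip\noindent\textit{Lower bound.} The priors in the proof of Theorem \ref{thm:lower} satisfy Assumption \ref{assu3}, so $\delta_r^*\ge c\psi$. Let $r>0$. We first hide the site label in the fine structure of the covariate, in the spirit of \citet{shah2020}, and then match moments by a Chebyshev construction of the kind used by \citet{wu2019}.

Choose $x_0,x_1$ with Gram matrix at least $a^2=c_0/2$, and $f\in\Bsc$ with $f(x_0)=0$ and $f(x_1)=a$. A configuration is a sequence of pairs $(t_l,s_l)\in(0,1/2]\times[-1,1]$. In its reduced experiment, site $l$ puts mass $t_l$ on $x_1$ and the rest on $x_0$, and its responses are signs with mean $s_lf(X)$. Let $E\subseteq\Xsc\setminus\{x_0\}$ consist of $RL$ points near $x_1$. A configuration can be realized in two ways.
\begin{itemize}
\item As an alternative: spread the mass $t_l$ uniformly over $E$, and take $m^{(l)}=s_lf$.
\item As a null distribution: split $E$ uniformly at random into sets $E_1,\ldots,E_L$ of size $R$. Spread the mass $t_l$ uniformly over $E_l$. Let the common regression function equal $as_l$ on $E_l$ and zero off $E$. To obtain mutual absolute continuity, mix each $P_l$ with the uniform distribution on $E$, giving the latter weight $\eta$.
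\end{itemize}
With $L$ and $u$ fixed, let $R\to\infty$, let $E$ shrink to $x_1$, and let $\eta\to0$. The probability that a point of $E$ is sampled twice tends to zero. In both realizations, the law of the data is therefore within $o(1)$ in total variation of the reduced experiment with each occurrence of $x_1$ replaced by an independent uniform point of $E$. In the first realization, $D$ tends to its value in the reduced experiment. In the second, the squared error of the learner tends to $a^2L^{-1}\sum_lt_ls_l^2$.

It thus suffices to find two finitely supported priors on configurations whose reduced experiments are close. The first must satisfy $L^{-1}\sum_lt_ls_l^2\le r^2$, and the second must give a large $D$. Taking $t_l=1/2$ and $s_l=(-1)^lr$ under both priors proves $\delta_r^*\ge cr^2$.

For the remaining term, we may assume that $r\le1/(K\sqrt u)$, since otherwise the term is below $r^2$. We may also assume that $L$ is large, since $r/\sqrt u\le r^2+1/u\le r^2+\sqrt L\,\psi_0/c_0$. Let $y_0,\ldots,y_K$ be the extremal points of the Chebyshev polynomial of degree $K$ on the interval $[1/(4uK^2),1/(2u)]$. Put $t_*=r/(8K\sqrt u)$, which lies to the left of this interval, and let $\ell_0,\ldots,\ell_K$ be the Lagrange weights for extrapolation to $t_*$. Their signs alternate, so $\sum_j|\ell_j|$ is the absolute value of the Chebyshev polynomial at $t_*$. It is at most
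\[
\cosh\{K\operatorname{arccosh}(1+2/K^2)\}\le\cosh2<4.
\]
Hence $Z=\sum_j\ell_j^+=1+\sum_j\ell_j^-$ is at most $5/2$. Let $\pi_0$ put mass $\ell_j^+/Z$ on $y_j$. Let $\pi_1$ put mass $\ell_j^-/Z$ on $y_j$ and mass $1/Z$ on $t_*$. These two distributions have the same moments up to order $K$.

Draw the $t_l$ independently from $\pi_0$ under the first prior and from $\pi_1$ under the second. In both cases set $s_l=\epsilon_lt_*/t_l$, with independent random signs $\epsilon_l$. Under the first prior, $t_ls_l^2\le4uK^2t_*^2\le r^2$. Under the second, with probability tending to one as $L\to\infty$, at least $L/10$ sites have $(t_l,s_l)=(t_*,1)$ and at least $L/10$ have $(t_l,s_l)=(t_*,-1)$. On that event $D\ge a^2t_*/5$.

Given $\epsilon_l$, the product $t_ls_l$ does not depend on $t_l$. The law of one observation, labeled or not, therefore has the form $Q_*+(t_l-t_*)\nu$. Here $Q_*$ is a probability measure, $\nu$ is a signed measure of total mass $|\nu|=2$, and neither depends on $t_l$. Expand the product over the $u$ observations in powers of $t_l-t_*$. The terms of degree at most $K$ have the same mean under $\pi_0$ and $\pi_1$. The term of degree $j$ has total mass at most $\binom uju^{-j}\le1/j!$. The total variation distance between the two reduced experiments is thus zero if $K=u$, and otherwise at most $L\sum_{j>K}1/j!$, which tends to zero as $L\to\infty$. Hence $\delta_r^*\ge cr/(K\sqrt u)$.
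\end{proof}

\end{document}
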